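# AN EXPONENTIAL DEPTH HIERARCHY FOR LINEAR TRANSFORMERS AND MULTISTAGE JANOSSY POOLING ON PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear Transformers and deep pooling networks read their input through a sequence of global aggregations. We prove that, for inputs that are probability measures, removing one aggregation stage can cost exponentially many latent dimensions. For every $L$, we construct a bounded functional represented by an $L$-layer linear Transformer of width $O(d)$, with a gain exponential in $d$. Under an explicit input distribution, linear Transformers with one layer fewer need width $2^{d/2}/\mathrm{poly}(d,L)$ to improve on the zero predictor by a constant in mean square. For fixed $L$ and $r$, an exponential lower bound persists when every stage may use $r$-ary Janossy pooling. The bounds allow measurable feature maps and exact real arithmetic. The main tool is a dimension-free inequality: $m$ exact polynomial measurements of degree $r$, chosen in $L$ adaptive rounds, explain no more variance of a standard Gaussian vector than $(2r)^{O(L)}m^2$ linear measurements. As a by-product, we confirm a conjectured exponential $L^2$ separation between one-layer linear Transformers and fixed-arity Janossy pooling.

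## 1 INTRODUCTION

Many architectures for unordered data alternate between tokenwise computation and global aggregation. DeepSets (Zaheer et al., 2017) average features of single tokens, and Janossy pooling (Murphy et al., 2019) averages features of $r$-tuples. Deeper models return the average to the tokens and aggregate again. They include equivariant DeepSets, linear Transformers (Katharopoulos et al., 2020), and Set Transformers with inducing points (Lee et al., 2019).

Anonymous (2026) showed that a second aggregation can be exponentially useful. They exhibit a functional of probability measures that one linear-attention layer followed by pooling represents exactly, while single-stage pooling needs exponential latent dimension. Their bound holds in $L^2$ for $r=1$ and in the uniform norm for $r\ge2$. They conjecture an $L^2$ bound for $r\ge2$, and ask what happens with equivariant layers and with deeper Transformers. These problems lead to one question:

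*At an arbitrary depth, can higher arity or more expressive feature maps efficiently replace one missing stage of aggregation?*

The obstacle is that a pooled coordinate is an exact real number. One such number can identify every member of a finite family of inputs, so counting bits gives nothing. For $r\ge2$, fixing the pooled values confines the input to a curved algebraic set, and the next feature map may be tailored to that set. We show that the answer is nevertheless negative. Our contributions are as follows:

- We separate $L+1$ aggregation stages from $L$, for every $L$, in mean square. For unary pooling, which includes linear attention, the latent-dimension bound $2^d/\mathrm{poly}(d,L)$ is optimal on our distribution up to the polynomial factor.
- We show that the same functional, on the same distribution, is exponentially hard for $L$ stages of $r$-ary pooling, for all fixed $r$ and $L$.
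- We bound the information in adaptively chosen, exact polynomial measurements of a Gaussian vector. The bound depends on neither the dimension nor the coefficients.
- We confirm the $L^2$ conjecture of Anonymous (2026), for their own functional and distribution.

## 2 Related Work

**Expressivity of invariant networks.** Latent-dimension bounds for a single pooling stage were obtained by Wagstaff et al. (2022) and Syed et al. (2026) using topology, and by Zweig & Bruna (2022) under analyticity. Furuya et al. (2025) prove universality on measures for Transformers of unbounded depth. Our starting point is Anonymous (2026). We borrow their ideas of storing a random vector in a perturbation of the uniform measure, and of expanding pooled features in the variables that select the query.

**Depth separations.** Our target is a form of pointer chasing (Nisan & Wigderson, 1993), and our induction follows the information-theoretic treatment of that problem (Klauck et al., 2007; Yehudayoff, 2020). The closest result for linear attention is by Sanford et al. (2024), who use pointer chasing to bound the depth of kernel attention at finite precision. Chen et al. (2024) treat finite-precision causal Transformers. Bhattacharyya (2026) bounds stacked DeepSets with noisy sums, and notes that exact sums can encode an entire Boolean input. We assume neither finite precision nor noise.

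**Exact measurements.** Algebraic communication complexity concerns exact evaluation and set recognition (Abelson, 1980; Grigoriev, 2008; Blanc et al., 2026), whereas we need approximate prediction with arbitrary decoders. Some restriction on the measurements is necessary, since $O(\log n)$ adaptive continuous measurements approximate any vector in $\mathbb R^n$ (Krieg et al., 2024). Our geometric lemma belongs to quantitative Sard theory (Yomdin & Comte, 2004; Lerario et al., 2024). Its proof extends the device of following the points where a gradient is smallest on each level set (D'Acunto & Kurdyka, 2006).

## 3 Setup and main results

**Notation.** We write $\mathcal P(\Omega)$ for the probability measures on a compact set $\Omega$, with the weak-\* topology. For $w\ge0$, $[v]_w$ clips each coordinate of $v$ to $[-w,w]$. Signs are taken coordinatewise. We denote the Euclidean norm by $|\cdot|$, Hausdorff measure by $\mathcal H^j$, total variation distance by $\mathrm{TV}$, and mutual information in nats by $I$.

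### 3.1 Multistage architectures

An *$L$-stage $r$-ary pooling network* of latent dimension $M$ computes

$$z_t=\int\phi_t(x_1,\dots,x_r;z_1,\dots,z_{t-1})\,\mathrm d\rho^{\otimes r}\in\mathbb R^M\quad(1\le t\le L),\qquad g(\rho)=\phi(z_1,\dots,z_L).$$

The maps are Borel, and each $\phi_t$ is bounded in its token arguments. We denote this class by $\mathcal G^{(r,L)}_M$. Ordinary Janossy pooling has $L=1$.

A *linear Transformer with $L$ layers* starts from $h_0(x)=x$ and computes

$$h_t(x)=\varphi_t\Big(h_{t-1}(x),\int\big\langle\mathcal A_Q^t(h_{t-1}(x)),\mathcal A_K^t(h_{t-1}(y))\big\rangle\,\mathcal A_V^t(h_{t-1}(y))\,\mathrm d\rho(y)\Big).$$

Its output is $\varphi_{\rm out}(\int\varphi_{\rm pool}(h_L(x))\,\mathrm d\rho(x))$. All maps are continuous, and the *width* $w$ bounds their output dimensions.

Each layer depends on $\rho$ only through earlier aggregates and the matrix $\int\mathcal A_V^t(\mathcal A_K^t)^\top\mathrm d\rho$. Hence a Transformer with $L-1$ layers belongs to $\mathcal G^{(1,L)}_{w^2}$. Multi-head or normalized linear attention, an equivariant DeepSets layer, and a softmax block with inducing points likewise use one unary stage each.

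### 3.2 Main results

**Depth hierarchy.** Let $\Omega=[1,L+1]\times[-1,1]^d\times[-1,1]^d$.

**Theorem 3.1** (Separation between $L+1$ and $L$ stages). *For all $d,L\ge1$, there are a functional $f\in C(\mathcal P(\Omega))$ with $|f|\le1$ and a random measure $\rho_X$ with the following properties.*

*(i) A linear Transformer with $L$ layers and width $3d+1$ represents $f$ exactly. Its maps are constant-depth ReLU networks with $O(d)$ neurons and weights of size at most $L^22^{O(d)}$.*

*(ii) Every $g\in\mathcal G^{(1,L)}_M$ satisfies*

$$\mathbb E|g(\rho_X)-f(\rho_X)|^2\ge1-17\sqrt{L^3dM/2^d}.$$

*(iii) For every $r\ge2$, every $g\in\mathcal G^{(r,L)}_M$ satisfies*

$$\mathbb E|g(\rho_X)-f(\rho_X)|^2\ge1-C_{r,L}\,d^rM\,2^{-\alpha d},\qquad\alpha=\frac1{2(2r-1)^{L-1}},$$

*where $C_{r,L}$ depends only on $r$ and $L$.*

*Remark 3.2.* The zero predictor has error at most $1$. By (ii), a linear Transformer with $L-1$ layers needs width $\Omega(2^{d/2}/\sqrt{L^3d})$ to reach error $0.99$. All the measures $\rho_X$ are supported on one set of $2(L+1)d2^d$ points. A single stage of that latent dimension recovers the input, so (ii) has the optimal exponential rate in $M$.

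**Adaptive polynomial measurements.** An *$(L,r,m)$-scheme* queries $x\in\mathbb R^n$ in $L$ rounds. In round $t$ it chooses $m_t\ge1$ polynomials of degree at most $r$ and receives their exact values at $x$, where $\sum_tm_t=m$. The coefficients are Borel functions of the earlier answers. The answers form the *transcript* $Y=(Y_1,\dots,Y_L)$. Set

$$R(L,1,m)=m,\qquad R(L,r,m)=(2r)^{83L}m^2\quad(r\ge2).$$

**Theorem 3.3** (Information in adaptive measurements). *Let $X,Z\sim N(0,I_n)$ be independent. Let $Y$ be the transcript of an $(L,r,m)$-scheme on $X$, and let $R=R(L,r,m)$. Then, for every $s\ge0$,*

$$\mathbb E\big|\mathbb E[X\mid Y]\big|^2\le R,\tag{1}$$

$$I(Y;\sqrt sX+Z)\le\tfrac R2\log(1+s),\qquad I(Y;\operatorname{sign}X)\le5R\log(2n).\tag{2}$$

Thus a transcript of infinite precision carries only $O(R\log(2n))$ bits about the signs of $X$. We have not optimized the constant $83$.

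**Single-stage Janossy pooling.** Let $f^\circ$ and $\rho_{A,b}$ be the functional and random measure in Theorem 3.6 of Anonymous (2026). That functional has unit $L^2$ norm and is represented by a one-layer linear Transformer.

**Corollary 3.4** ($L^2$ separation at every fixed arity). *For each $r\ge2$ there is $c_r>0$ such that, if $d\ge3$ and $M\le c_r2^d/d^{r-3/4}$, then every $g\in\mathcal G_M^{(r,1)}$ satisfies $\mathbb E|g(\rho_{A,b})-f^\circ(\rho_{A,b})|^2\ge1/2$.*

Section 4 outlines the arguments. Appendices A and B contain the complete proofs.

## 4 Proof Sketches

### 4.1 Proof sketch of Theorem 3.3

The main case is (1) with $r\ge2$. We work on the sphere $\mathbb S=\{x\in\mathbb R^n:|x|^2=n\}$, with a uniform point $A$. We first show that $k$ schemes run in parallel cannot locate $A$ accurately. We then show that rotated copies of one overly informative scheme would do so. In Steps 1 and 2, assume

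$$n\ge8,\qquad km^2\le n/4,\qquad\Lambda:=(2r)^{9n}.$$

For a list $F$ of polynomials and $x\in\mathbb S$, let $J(F)(x)$ be the volume spanned by their gradients after projection onto $x^\perp$. The empty list has $J=1$.

**Step 1: One round on a fiber.** For $1\le i\le k$, let $g^i$ and $p^i$ be lists of polynomials of degree at most $r$, with combined length at most $m$. They represent the past constraints and the current queries of scheme $i$. Let $g$ and $p$ be their concatenations over $i$, and define

$$\Sigma=\{x\in\mathbb S:g(x)=0\},\qquad\Sigma_y=\Sigma\cap p^{-1}(y),\qquad\omega=\prod_{i=1}^k\frac{J(g^i,p^i)}{J(g^i)}.$$

**Lemma 4.1** (Fiber lemma). *Suppose that $J(g)>0$ on $\Sigma$, and let $\nu=\dim\Sigma$.*

*(a) Every ball $B$ of radius $\delta\sqrt n$ satisfies $\mathcal H^\nu(\Sigma\cap B)\le\Lambda\delta^\nu$.*

*(b) If $p$ is nonempty, then $\int(\min_{\Sigma_y}\omega)^{-1}\mathrm dy\le\Lambda$. The integral is over the regular values $y$ of $p|_\Sigma$ with $\Sigma_y\ne\emptyset$.*

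Part (b) bounds the average growth of the largest conditional density in one round. Because it controls a supremum on each fiber, it can be iterated however the next queries are chosen.

**Step 2: No accurate localization.** Run $k$ many $(L,r,m)$-schemes in parallel. Let $F^i$ list the polynomials that scheme $i$ queries on input $x$. We measure their transversality by

$$\theta(x)=J(F^1,\dots,F^k)(x)\Big/\prod_iJ(F^i)(x),$$

with $\theta(x)=0$ when the numerator vanishes.

**Lemma 4.2** (Localization lemma). *For every Borel function $\hat A$ of the $k$ transcripts and every $\delta\in(0,1]$,*

$$\mathbb P\big(|A-\hat A|\le\delta\sqrt n,\ \theta(A)\ge2^{-n}\big)\le2^n\Lambda^{L+1}\delta^{n/2}.$$

**Step 3: Amplification by rotations.** Call a scheme *nondegenerate* if, for almost every $x\in\mathbb S$, the list $F$ it queries on input $x$ has $J(F)(x)>0$.

**Lemma 4.3** (Energy lemma). *If $n\ge8$ and $r\ge2$, the transcript $Y$ of a nondegenerate $(L,r,m)$-scheme on $A$ satisfies $\mathbb E|\mathbb E[A\mid Y]|^2\le(2r)^{83L}m^2$.*

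Random rotations turn any informative scheme into an unbiased estimator, as in distributed mean estimation (Vargaftik et al., 2021). Averaging $k$ copies reduces the error by $\sqrt k$. The argument closes because Lemma 4.2 already forbids an accuracy $\delta$ that is independent of $n$, $m$ and $k$.

**Step 4: Gaussian inputs.** A limiting argument removes nondegeneracy and gives (1). Applying (1) conditionally on a noisy copy of $X$, and integrating over the noise level, gives (2).

### 4.2 Proof sketch of Theorem 3.1

**Step 1: The hard functional.** A token $(\tau,u,v)\in\Omega$ consists of a level, a key and a value. Put $N=2(L+1)d2^d$, $\kappa=2^{d-1}N^2$ and $b_0=(1,\dots,1)$. For $1\le t\le L+1$, define

$$w_t(\tau,u)=\big(1-|\tau-t|-\|u-b_{t-1}\|_1\big)_+,\qquad b_t=\Big[\kappa\int[v]_{w_t(\tau,u)}\,\mathrm d\rho(\tau,u,v)\Big]_1.\tag{3}$$

Let $f(\rho)$ be the first coordinate of $b_{L+1}$. Each stage retrieves the values stored under the current key and turns them into the next key.

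**Step 2: Gaussian tables.** Let $X_{t,u,i}$ be independent standard Gaussians, for $t\le L+1$, $u\in\{\pm1\}^d$ and $i\le d$. We call $X_{t,u}\in\mathbb R^d$ row $u$ of table $t$. Define

$$\rho_X=\frac1N\sum_{t,u,i}\ \sum_{\sigma=\pm1}\big(1+\sigma[X_{t,u,i}/N]_1\big)\,\delta_{(t,u,\sigma e_i)}.\tag{4}$$

Set $\pi_0=b_0$ and $\pi_t=\operatorname{sign}X_{t,\pi_{t-1}}$, and let $\chi$ be the first coordinate of $\pi_{L+1}$. With high probability, $f(\rho_X)=\chi$ and a network in $\mathcal G^{(r,L)}_M$ acts as an $(L,r,LM)$-scheme on $X$.

**Step 3: One pointer per round.** An information bound alone does not suffice, since $\chi$ is a single bit. We must also control polynomials that mix consecutive tables. We therefore reveal some of the entries, so that the unrevealed part of each table is much larger than that of its predecessor. We then expand each query in the unrevealed variables of the smaller table and apply Theorem 3.3 to the coefficients.

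**Lemma 4.4** (Pointer lemma). *Let $a_1,\dots,a_L\in\{1,\dots,d\}$, and put*

$$R_t=R\big(L,\ r,\ LM(2d\,2^{a_1+\dots+a_{t-1}})^{r-1}\big).$$

*If $Y$ is the transcript of an $(L,r,LM)$-scheme on $X$, then*

$$\mathbb E\big|\mathbb E[\chi\mid Y]\big|\le2\sum_{t=1}^L\sqrt{5dR_t2^{-a_t}}.$$

Taking $a_t=d$ gives part (ii) of the theorem. A geometric progression of ratio $2r-1$ gives part (iii).

## 5 Concluding Remarks

On measure inputs, the number of aggregation stages is a resource that fixed arity, polynomial width and arbitrary tokenwise computation cannot replace. The reason is algebraic: each stage is a low-degree polynomial in the input weights, and a few adaptive rounds of such polynomials reveal little about a Gaussian vector.

**Limitations.** For $r\ge2$, the exponent $\alpha$ decays geometrically with $L$. We do not know whether this decay, or the factors $(2r)^{O(L)}$ and $m^2$ in Theorem 3.3, are necessary for adaptive schemes. Corollary 3.4 has base $2$, whereas the uniform-norm bound of Anonymous (2026) has base $4$. As in that work, the target has an exponential gain. The inputs are measures, and we claim nothing for unweighted sequences of a fixed length. Full softmax self-attention is not covered.

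## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been independently verified.

## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

Anonymous. Exponential separation between linear Transformers and Janossy pooling networks from a functional perspective. Submitted to ICLR 2027, 2026.

D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan. Tight lower bounds for algebraic communication and applications. arXiv:2609.17082, 2026.

L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

D. D'Acunto and K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.*, 2006.

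H. Federer. *Geometric Measure Theory*. Springer, 1969.

T. Furuya, M. V. de Hoop, and G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.

D. Grigoriev. Probabilistic communication complexity over the reals. *Computational Complexity*, 2008.

D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs. *ICML*, 2020.

H. Klauck, A. Nayak, A. Ta-Shma, and D. Zuckerman. Interaction in quantum communication. *IEEE Trans. Inf. Theory*, 2007.

D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468, 2024.

J. Lee et al. Set Transformer. *ICML*, 2019.

A. Lerario, L. Rizzi, and D. Tiberio. Sard properties for polynomial maps in infinite dimension. arXiv:2407.02296, 2024.

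J. Milnor. On the Betti numbers of real varieties. *Proc. AMS*, 1964.

R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Janossy pooling. *ICLR*, 2019.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

A. Syed, A. Nambiar, and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

S. Vargaftik et al. DRIVE: One-bit distributed mean estimation. *NeurIPS*, 2021.

E. Wagstaff et al. Universal approximation of functions on sets. *JMLR*, 2022.

A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 2020.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

M. Zaheer et al. Deep Sets. *NeurIPS*, 2017.

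A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. *NeurIPS*, 2022.

## A ADAPTIVE POLYNOMIAL MEASUREMENTS

We use Sard's theorem, the area and coarea formulas (Federer, 1969), and the tools in Appendix C.

### A.1 Geometry of the fibers

*Proof of Lemma 4.1.* Put $D=(4r)^{4n}$. Since $n\ge8$ and $r\ge2$,

$$e^2\,2^ne^{\pi n}D\le64^n(2r)^{6n}\le\Lambda.\tag{5}$$

(a) Fix a set $I$ of $\nu$ coordinates. By Sard's theorem, for almost every $z$ the points of $\Sigma$ with $x_I=z$ are isolated. By Theorem C.1 there are at most $D$ of them. Lemma C.3 and (5) give the claim.

(b) Let $s$ and $j$ be the lengths of $g$ and $p$, so that $\nu=n-1-s$. The Jacobian of $p|_\Sigma$ is $J(g,p)/J(g)$. It equals the volume spanned by the projections of the gradients of $p$ onto $T_x\Sigma$. This volume is at most the product of the volumes of the $k$ blocks. The $i$th block volume can only increase if we project instead onto the larger space orthogonal to $x$ and $\nabla g^i$. Hence

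$$J(g,p)/J(g)\le\omega\quad\text{on }\Sigma.\tag{6}$$

*A manifold of critical points.* Let $\Sigma^+=\{x\in\Sigma:J(g,p)(x)>0\}$, which is open in $\Sigma$. Let $G_i(x)$ and $G_i'(x)$ be the Gram matrices of $(x,\nabla g^i)$ and $(x,\nabla g^i,\nabla p^i)$. The function

$$\psi=\tfrac12\sum_i(\log\det G_i'-\log\det G_i)$$

is smooth near $\Sigma^+$ in $\mathbb R^n$ and equals $\log\omega$ on $\Sigma^+$. With $F=(|x|^2/2,g,p)$, define

$$\Phi:\Sigma^+\times\mathbb R^{1+s+j}\to\mathbb R^n,\qquad\Phi(x,\lambda)=\sum_l\lambda_l\nabla F_l(x)-\nabla\psi(x).$$

The domain has dimension $n+j$. By Sard's and Fubini's theorems, we can choose a regular value $\beta$ of $\Phi$ with $|\beta|\le n^{-1/2}$ and the following property. For every set $I$ of $j$ coordinates and almost every $z\in\mathbb R^j$, the pair $(\beta,z)$ is a regular value of $(\Phi,x_I)$. Then $\Gamma=\Phi^{-1}(\beta)$ is a $j$-dimensional manifold, and for these $z$ its points with $x_I=z$ are isolated.

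*Counting.* Determinants have high degree, so we avoid them by introducing unknown matrices $H_i,H_i'$. Consider the system

$$|x|^2=n,\qquad g(x)=0,\qquad x_I=z,\qquad G_iH_i=\mathrm{Id},\qquad G_i'H_i'=\mathrm{Id}\quad(1\le i\le k),$$

$$\sum_l\lambda_l\,\partial_qF_l-\tfrac12\sum_i\big(\operatorname{tr}(H_i'\,\partial_qG_i')-\operatorname{tr}(H_i\,\partial_qG_i)\big)=\beta_q\quad(1\le q\le n).$$

All equations have degree at most $2r$. The number of unknowns is at most $n+(1+km)+2k(m+1)^2\le4n$.

Since $\partial_q\log\det G=\operatorname{tr}(G^{-1}\partial_qG)$, each point of $\Gamma$ with $x_I=z$ gives a solution. This solution is isolated, because nearby solutions have $x\in\Sigma^+$ and their matrices are determined by $x$. By Theorem C.1, there are at most $D$ such points. Lemma C.3 now gives

$$\int_\Gamma\mathrm{vol}_x\le2^ne^{\pi n}D,\tag{7}$$

where $\mathrm{vol}_x$ is Euclidean $j$-volume pulled back by $(x,\lambda)\mapsto x$.

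*Meeting every fiber.* Let $y$ be a regular value with $\Sigma_y\neq\emptyset$. Then $\Sigma_y$ is a compact subset of $\Sigma^+$, so $\psi+\langle\beta,\cdot\rangle$ has a minimizer $x_y$ on it. The Lagrange multiplier rule gives $\lambda$ with $(x_y,\lambda)\in\Gamma$. Since $|\langle\beta,x\rangle|\le1$ on $\mathbb S$, we also have $\omega(x_y)\le e^2\min_{\Sigma_y}\omega$. The area formula and (6) yield

$$\int\frac{\mathrm dy}{\min_{\Sigma_y}\omega}\le e^2\int\sum_{(x,\lambda)\in\Gamma:\ p(x)=y}\frac{\mathrm dy}{\omega(x)}\le e^2\int_\Gamma\frac{|\mathrm dp_1\wedge\dots\wedge\mathrm dp_j|}{\omega}\le e^2\int_\Gamma\mathrm{vol}_x.$$

By (7) and (5), this is at most $\Lambda$. □

We next iterate this estimate over the rounds.

*Proof of Lemma 4.2.* Let $E\subset\mathbb S$ be the event in the statement, which is Borel. Fix answers for the first $t$ rounds of all schemes. They determine the queries of these rounds. Let $g^i$ list the queries of scheme $i$ minus their answers. Then $\Sigma=\{x\in\mathbb S:g(x)=0\}$ is exactly the set of inputs with this history.

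Call the history *regular* if $J(g)>0$ on $\Sigma$, and put $\theta_g=J(g)/\prod_iJ(g^i)$. We prove by downward induction on $t$ that every regular history satisfies

$$\int_{E\cap\Sigma}\theta_g^{-1}\,\mathrm d\mathcal H^{\dim\Sigma}\le2^n\Lambda^{L-t+1}\delta^{n/2}.\tag{8}$$

For $t=L$, the estimator is constant on $\Sigma$, so $E\cap\Sigma$ lies in a ball of radius $\delta\sqrt n$. On this set $\theta_g=\theta\ge2^{-n}$. Moreover $\dim\Sigma=n-1-km\ge n/2$. Lemma 4.1(a) gives (8).

For $t<L$, let $p^i$ be the next queries of scheme $i$. The Jacobian of $p|_\Sigma$ equals $\omega\,\theta_{(g,p)}/\theta_g$. It is positive on $E\cap\Sigma$, because $\theta>0$ there. The coarea formula gives

$$\int_{E\cap\Sigma}\theta_g^{-1}\,\mathrm d\mathcal H^{\dim\Sigma}=\int\Big(\int_{E\cap\Sigma_y}\omega^{-1}\theta_{(g,p)}^{-1}\,\mathrm d\mathcal H^{\dim\Sigma_y}\Big)\mathrm dy.$$

By Sard's theorem, almost every $y$ extends the history to a regular one. For such $y$ with $\Sigma_y\ne\emptyset$, the induction hypothesis bounds the inner integral by $2^n\Lambda^{L-t}\delta^{n/2}/\min_{\Sigma_y}\omega$. Lemma 4.1(b) completes the induction.

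At $t=0$ we have $\Sigma=\mathbb S$ and $\theta_g=1$. A coordinate projection of $\mathbb S$ contains $[-1,1]^{n-1}$, so $\mathcal H^{n-1}(\mathbb S)\ge1$. The lemma follows. □

### A.2 Proof of Theorem 3.3

*Proof of Lemma 4.3.* Write $\mu(A)=\mathbb E[A\mid Y]$ and

$$c=\mathbb E|\mu(A)|^2/n=\mathbb E\langle\mu(A),A\rangle/n\le1.$$

We may assume $c>0$. Set $\delta=(2r)^{-20(L+1)}$ and $k=\lceil4/(c\delta^2)\rceil\le5/(c\delta^2)$. Suppose for a contradiction that $km^2\le n/4$.

Take independent Haar-distributed orthogonal matrices $O_1,\dots,O_k$. On input $x$, run the scheme on each $O_ix$, and put

$$\hat A=\frac1{ck}\sum_iO_i^\top\mu(O_ix).$$

*Accuracy.* Fix $x\in\mathbb S$. The mean of $O_i^\top\mu(O_ix)$ is invariant under orthogonal maps fixing $x$, so it is a multiple of $x$. Its inner product with $x$ is $cn$, so it equals $cx$. Each term has second moment $cn$. Hence $\mathbb E|\hat A-x|^2\le n/(ck)\le\delta^2n/4$, and $|\hat A-x|\le\delta\sqrt n$ with probability at least $3/4$.

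*Transversality.* By nondegeneracy, the projected gradients of copy $i$ almost surely span an $m$-dimensional subspace of $x^\perp$. These subspaces are independent. Each is uniformly distributed, by the same invariance. Since $\theta(x)$ depends only on these subspaces, we may generate them from $km$ independent standard Gaussian vectors in $x^\perp$.

By Hadamard's inequality, $\theta(x)\ge\prod_{l=0}^{km-1}\sin\gamma_l$, where $\gamma_l$ is the angle between vector $l+1$ and the span of the first $l$ vectors. Given those $l$ vectors, $\sin^{-2}\gamma_l-1$ is a ratio of independent chi-square variables with $l$ and $n-1-l$ degrees of freedom. Its mean is $l/(n-l-3)\le1$. Thus $\mathbb E\,\theta(x)^{-2}\le2^n$, and $\mathbb P(\theta(x)<2^{-n})\le2^{-n}\le1/4$.

*Conclusion.* By Fubini's theorem, some fixed rotations give the event in Lemma 4.2 probability at least $1/2$. That lemma bounds the probability by $2^n(2r)^{-(L+1)n}\le8^{-n}$, a contradiction. Therefore $km^2>n/4$, and

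$$cn<20m^2\delta^{-2}\le(2r)^{83L}m^2.\qquad\square$$

*Proof of (1).* Suppose $r=1$. By induction on the rounds, the conditional law of $X$ is a Gaussian with identity covariance on an affine subspace of dimension at least $n-m$. So $\mathbb E|X-\mathbb E[X\mid Y]|^2\ge n-m$, which is (1).

Now let $r\ge2$. We have

$$\mathbb E|\mathbb E[X\mid Y]|^2=\sup_h\mathbb E\big[2\langle h(Y),X\rangle-|h(Y)|^2\big],$$

where $h$ ranges over bounded continuous maps. It therefore suffices to prove (1) for a sequence of transcripts converging to $Y$ in probability.

By the theorems of Lusin and Tietze, the map that chooses the coefficients in round $t$ agrees with a continuous map outside a set of probability $\eta$ under the law of $Y_{<t}$. Making these replacements changes the transcript with probability at most $L\eta$. So we may assume that the coefficient maps are continuous.

Append $m+8$ independent standard Gaussian coordinates, giving $\tilde X=(X,\xi)\in\mathbb R^{\tilde n}$. Add $\varepsilon\xi_l$ to the $l$th query, for $1\le l\le m$. This defines an $(L,r,m)$-scheme on $\tilde X$. Its transcript $Y^\varepsilon$ tends to $Y$ pointwise as $\varepsilon\to0$.

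Each query now has a private coordinate, and the last coordinate is unused. Hence the query gradients and the radial vector are linearly independent wherever the last coordinate is nonzero. Conditionally on $|\tilde X|$, we thus have a nondegenerate scheme on the uniform point $\sqrt{\tilde n}\,\tilde X/|\tilde X|$. Jensen's inequality and Lemma 4.3 give

$$\mathbb E|\mathbb E[X\mid Y^\varepsilon]|^2\le\mathbb E\big|\mathbb E[\tilde X\mid Y^\varepsilon,|\tilde X|]\big|^2\le R\,\mathbb E|\tilde X|^2/\tilde n=R.\qquad\square$$

*Proof of (2).* Write $X_u=\sqrt uX+Z$. Given $X_u$, the vector $X$ is a fixed vector plus $(1+u)^{-1/2}$ times a standard Gaussian. Affine substitutions preserve $(L,r,m)$-schemes, so (1) gives

$$\mathbb E\big|\mathbb E[X\mid X_u,Y]-\mathbb E[X\mid X_u]\big|^2\le R/(1+u).$$

The left side is the decrease in minimum mean-square error obtained by observing $Y$ as well as $X_u$. Apply Theorem C.2 to the law of $X$ and to its conditional laws given $Y$. Since $Y$ is a function of $X$,

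$$I(Y;X_s)=I(X;X_s)-I(X;X_s\mid Y)\le\frac12\int_0^s\frac{R\,\mathrm du}{1+u}=\frac R2\log(1+s).$$

Take $s=n^4$. Corresponding coordinates of $X$ and $X_s$ differ in sign with probability $\eta=\arctan(s^{-1/2})/\pi\le n^{-2}$. The binary entropy of $\eta$ is at most $2\sqrt\eta$, so $H(\operatorname{sign}X\mid X_s)\le2$. Therefore

$$I(Y;\operatorname{sign}X)\le I(Y;X_s)+H(\operatorname{sign}X\mid X_s)\le2R\log(2n)+2\le5R\log(2n).\qquad\square$$

## B EXPONENTIAL SEPARATIONS

### B.1 The depth hierarchy

*Proof of Lemma 4.4.* Set $a_{L+1}=1$ and $S_1=\{\pi_0\}$. Call $X_{t,u,i}$ *active* if $u\in S_t$ and $i\le a_t$, where

$$S_{t+1}=\{u'\in\{\pm1\}^d:\ \text{for some }u\in S_t,\ u'_i=\operatorname{sign}X_{t,u,i}\text{ for all }i>a_t\}.$$

By induction, $\pi_{t-1}\in S_t$ and $|S_t|\le2^{a_1+\dots+a_{t-1}}$. The set $S_t$ depends only on inactive entries of earlier tables. Revealing the inactive entries table by table therefore leaves the active entries independent and standard Gaussian. We condition on all inactive entries from now on.

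Let $q_t$ consist of the first $a_t$ coordinates of $\pi_t$. Let $\mathcal F_t$ be generated by $Y_{<t}$ and all tables other than table $t$. Define

$$\epsilon_t=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(q_t\mid\mathcal F_t),\ \mathrm{Unif}\{\pm1\}^{a_t}\big).$$

Then $\epsilon_1=0$. Since $q_{L+1}=\chi$ and $Y$ is $\mathcal F_{L+1}$-measurable, we have $\mathbb E|\mathbb E[\chi\mid Y]|\le2\epsilon_{L+1}$. It suffices to prove

$$\epsilon_{t+1}\le\epsilon_t+\sqrt{5dR_t2^{-a_t}}.\tag{9}$$

We prove (9) conditionally on all tables other than $t$ and $t+1$, and then average. Let $U$ and $V$ be the active entries of these two tables, and let $V_u$ be the active part of row $u$ of table $t+1$. The pointer $\pi_{t-1}$ is now fixed. Hence $\pi_t$ is a function of $U$ with values in a fixed subcube $Q\subset S_{t+1}$ of size $2^{a_t}$, parametrized by $q_t$.

*A two-party transcript.* Expand every query of round $s$ as $\sum_\gamma U^\gamma c_\gamma(V)$, over multi-indices $\gamma$. The coefficients with $|\gamma|=r$ do not depend on $V$. Let $W_s$ list the values $c_\gamma(V)$ with $|\gamma|\le r-1$. Each query contributes at most $(1+\dim U)^{r-1}\le(2d\,2^{a_1+\dots+a_{t-1}})^{r-1}$ values.

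By construction, $W_s$ is a function of $(V,Y_{<s})$, and $Y_s$ is a function of $(U,W_s,Y_{<s})$. Put

$$\Pi=(W_1,Y_1,\dots,W_{t-1},Y_{t-1},W_t).$$

Each entry of $\Pi$ depends only on the earlier entries and one of $U,V$. Revealing such an entry preserves conditional independence. Hence $U$ and $V$ are independent given $\Pi$.

*Most rows remain hidden.* For fixed $U$, the list $W_{\le t}$ is the transcript of a $t$-round scheme of degree $r$ on $V$. Also $\Pi$ is a function of $(U,W_{\le t})$, and $\log(2\dim V)\le\log(2d2^d)\le2d$. Theorem 3.3 gives

$$I(\operatorname{sign}V;\Pi)\le I(\operatorname{sign}V;W_{\le t}\mid U)\le10dR_t.$$

Let $\Delta_u(\Pi)$ be the total variation distance from uniform of the law of $\operatorname{sign}V_u$ given $\Pi$. The rows are independent, so Pinsker's inequality gives

$$2\sum_{u\in Q}\mathbb E\Delta_u^2\le\sum_{u\in Q}I(\operatorname{sign}V_u;\Pi)\le I(\operatorname{sign}V;\Pi).$$

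By the Cauchy–Schwarz inequality,

$$\frac1{|Q|}\sum_{u\in Q}\mathbb E\Delta_u\le\sqrt{5dR_t2^{-a_t}}.\tag{10}$$

*The pointer selects a typical row.* The pair $(U,\Pi)$ determines $\pi_t$ and $Y_{\le t}$. Given this pair, $V$ has its conditional law given $\Pi$ alone. Since $q_{t+1}=\operatorname{sign}V_{\pi_t}$, convexity of total variation gives $\epsilon_{t+1}\le\mathbb E\Delta_{\pi_t}(\Pi)$.

On the other hand, $\Pi$ is a function of $(V,Y_{<t})$, so it is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the law of $\pi_t$ is at expected distance $\epsilon_t$ from uniform on $Q$. Since $0\le\Delta_u\le1$,

$$\mathbb E\Delta_{\pi_t}(\Pi)\le\epsilon_t+\frac1{|Q|}\sum_{u\in Q}\mathbb E\Delta_u.$$

Together with (10), this proves (9). Averaging over the inactive entries and applying Jensen's inequality completes the proof. □

*Proof of Theorem 3.1.* **Upper bound.** After layer $t$, store $(\tau,u,v,b_t)$ in each token. Layer $t$ uses the constant query and key $1$ and the value $[v]_{w_t}$. Its tokenwise map multiplies the attention output by $\kappa$ and clips it, giving $b_t$. The final pooling and readout compute the first coordinate of $b_{L+1}$ in the same way.

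Absolute values, minima and maxima are exact ReLU computations, so the maps have the stated size. The integrands in (3) are jointly continuous in the token and $b_{t-1}$ on a compact set. By induction, each $b_t$ is weak-\* continuous in $\rho$. This proves (i).

**Reduction to a scheme.** Let $\mathcal E$ be the event that all entries of $X$ have magnitude at most $N$, and all entries of the rows $X_{t,\pi_{t-1}}$ have magnitude at least $2^{-d}$. Each of these rows is standard Gaussian, because $\pi_{t-1}$ is independent of table $t$. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal E^c)\le\frac1{2N}+(L+1)d2^{-d}\le3Ld2^{-d}.$$

Suppose $\mathcal E$ holds and $b_{t-1}=\pi_{t-1}$. On the support of $\rho_X$, the gate $w_t$ is then the indicator of $(\tau,u)=(t,\pi_{t-1})$. The integral in (3) equals $2X_{t,\pi_{t-1}}/N^2$, so $b_t=[2^dX_{t,\pi_{t-1}}]_1=\pi_t$. Hence $f(\rho_X)=\chi$ on $\mathcal E$.

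Let $g\in\mathcal G_M^{(r,L)}$. Clipping its output to $[-1,1]$ does not increase its error, so assume $|g|\le1$. Evaluate $g$ on the signed measure obtained by omitting the clipping in (4). The weights of this measure are affine in $X$, and all integrals are finite sums. The pooled vectors therefore form the transcript $Y$ of an $(L,r,LM)$-scheme, and the output $\phi(Y)$ equals $g(\rho_X)$ on $\mathcal E$. Consequently,

$$\mathbb E|g(\rho_X)-f(\rho_X)|^2\ge\mathbb E|\phi(Y)-\chi|^2-4\,\mathbb P(\mathcal E^c)\ge1-\mathbb E\big|\mathbb E[\chi\mid Y]\big|-12Ld2^{-d}.\tag{11}$$

**Unary pooling.** Take $a_t=d$, so that $R_t=LM$. Put $\zeta=L^3dM2^{-d}$. We may assume $\zeta\le1$. By Lemma 4.4, the right side of (11) is at least $1-2\sqrt{5\zeta}-12\zeta\ge1-17\sqrt\zeta$. This proves (ii).

**Higher arity.** Put $a=\lfloor d/(2r-1)^{L-1}\rfloor$. If $a=0$, then (iii) is trivial for $C_{r,L}\ge2$. Otherwise take $a_t=a(2r-1)^{t-1}\le d$. Then $2(r-1)(a_1+\dots+a_{t-1})=a_t-a$, so

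$$R_t2^{-a_t}=(2r)^{83L}L^2M^2(2d)^{2r-2}2^{-a}.$$

Since $2^{-a/2}\le\sqrt2\,2^{-\alpha d}$, Lemma 4.4 and (11) give (iii). □

### B.2 Single-stage Janossy pooling

*Proof of Corollary 3.4.* We use the following facts from Anonymous (2026, equation 3, Lemma 4.2 and Proposition C.3). The vectors $A\in\mathbb R^n$ and $b\in\mathbb R^d$ are independent and uniform on unit spheres, with $n=\Theta(4^d/\sqrt d)$. The density of $\rho_{A,b}$ is affine in $(A,b)$. Finally, $f^\circ(\rho_{A,b})=\langle A,\Psi(b)\rangle$, where $\Psi$ is a vector of spherical harmonics with $\mathbb E\,\Psi(b)\Psi(b)^\top=I_n$.

Each pooled coordinate is a polynomial of degree at most $r$ in $(A,b)$. Expand it in monomials of $b$, and let $Y$ list the coefficients of the monomials of degree below $r$. These are $m\le M(d+1)^{r-1}$ polynomials in $A$. The network output is a function of $(Y,b)$, so its mean-square error is at least

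$$1-\mathbb E\langle\mathbb E[A\mid Y],\Psi(b)\rangle^2=1-\mathbb E|\mathbb E[A\mid Y]|^2.$$

Write $A=X/|X|$ with $X$ standard Gaussian. Querying $|X|^2$ and then $Y$ is a $(2,r,m+1)$-scheme on $X$, with conditional mean $|X|\,\mathbb E[A\mid Y]$. By (1),

$$\mathbb E|\mathbb E[A\mid Y]|^2\le(2r)^{166}(m+1)^2/n.$$

This is at most $1/2$ when $M\le c_r2^d/d^{r-3/4}$ and $c_r$ is small enough. □

## C AUXILIARY TOOLS

**Theorem C.1** (Milnor, 1964). *The common real zero set of polynomials of degree at most $q$ in $\ell$ variables has at most $q(2q-1)^{\ell-1}$ connected components. In particular, it has at most $(2q)^\ell$ isolated points.*

**Theorem C.2** (Guo et al., 2005). *Let $X$ be a random vector with finite second moment, and let $X_u=\sqrt uX+Z$ with $Z$ an independent standard Gaussian. Then*

$$I(X;X_s)=\frac12\int_0^s\mathbb E|X-\mathbb E[X\mid X_u]|^2\,\mathrm du.$$

**Lemma C.3** (Volume from coordinate projections). *Let $x$ be a smooth map from a $j$-dimensional manifold $\Gamma$ into a ball of radius $\delta\sqrt n$ in $\mathbb R^n$. Suppose that, for every set $I$ of $j$ coordinates, almost every value of $x_I$ has at most $D$ preimages. Then $\int_\Gamma\mathrm{vol}_x\le2^ne^{\pi n}D\delta^j$.*

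*Proof.* By the Cauchy–Binet formula, $\mathrm{vol}_x\le\sum_I|\mathrm dx_I|$, and there are at most $2^n$ sets $I$. By the area formula, each term integrates to at most $D$ times the volume of a $j$-dimensional ball of radius $\delta\sqrt n$. That volume is

$$\frac{\delta^j(\pi n)^{j/2}}{\int_0^\infty t^{j/2}e^{-t}\,\mathrm dt}\le\delta^je^{\pi n},$$

as one sees by restricting the integral to $t\ge\pi n$. □
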